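\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CSC}{\mathrm{CSC}}
\newcommand{\QSC}{\mathrm{QSC}}
\newcommand{\COPT}{\mathrm{COPT}}
\newcommand{\QOPT}{\mathrm{QOPT}}
\newcommand{\BOPT}{\mathrm{BOPT}}

\title{How Much Quantum Advice can improve Routing under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing was proposed in \cite{source} as an application of quantum advice. We determine how much such advice can help in atomic routing games with correlated types and uncertain latencies. For polynomial latencies of degree $d$ with non-negative coefficients, the supremum of the factor by which entanglement lowers the optimal cost is the Bell number $B_{d+1}$. This is also the supremum for arbitrary non-signalling advice, and it is approached by exact quantum equilibria. In directed networks with known latencies, where only origins and destinations are private, the factor can still be at least $B_{d+1}/(d+1)^3$. For uncertain affine latencies, the supremum of the ratio between the costs of the best classical and the best quantum equilibrium is $(7+2\sqrt7)/6$.
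\end{abstract}

\section{Introduction}

In a routing game \cite{rosenthal} each player chooses a route and suffers a delay that grows with the number of players on the same links. When the players have private information and cannot communicate, part of this delay comes from a failure to coordinate. It can be reduced by {\it advice}, which may be a shared random variable, a shared quantum state, or any belief-invariant (non-signalling) device. The corresponding sets of equilibria are nested \cite{auletta}:
\[
\text{Corr}\subset\text{Quantum}\subset\text{BI}.
\]
The first two kinds of advice can be distributed in advance, so that nobody has to collect the private information of the players.

Quantum advice is known to improve the social welfare of some games with conflicting interests \cite{pappa,auletta}. Groisman, Mc Gettrick, Mhalla and Paw{\l}owski \cite{source} used graph states to make the improvement arbitrarily large. Later work compared different kinds of access to the quantum state \cite{abbott} and found advantages from separable states \cite{wang}. The payoffs in these separations are designed around non-local games. Ref.~\cite{source} ends by asking what happens for payoffs that arise in usual situations, and names routing as an example. Entanglement has been applied to particular load-balancing problems \cite{hasanpour,wehner}; for instance, \cite{wehner} certifies an advantage for two routers in a queueing model. To our knowledge the following questions have remained open.
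\begin{enumerate}[(1)]
\item By what factor can quantum advice lower the cost of routing, for a given class of latencies? Would stronger non-signalling correlations allow a larger factor?
\item Is this factor reached by selfish players who are free to measure their quantum systems in any way?
\end{enumerate}

We answer both questions for games in which the types may be correlated and the latencies may depend on an unknown state of Nature. For a class $\mathcal L$ of latencies satisfying the usual monotonicity and convexity conditions and a mild growth condition, the supremum of the factor is an explicit constant $\gamma(\mathcal L)$. It is the same for quantum and for belief-invariant advice. It is approached by exact quantum equilibria, compared against all classical strategies, selfish or not. For polynomials of degree $d$ with non-negative coefficients it is the Bell number $B_{d+1}=d^{\,d-o(d)}$, which equals $2,5,15,52$ for $d=1,2,3,4$.

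We also treat networks with known latencies, and we compare the best classical equilibrium with the best quantum one. Table~\ref{tab} lists the results. Two of its rows are tight only up to the factors shown.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Latencies & Costs compared & Supremum of classical/quantum\\
\hline\hline
class $\mathcal L$, uncertain & optimal & $\gamma(\mathcal L)$\\
degree $d$, uncertain & optimal & $B_{d+1}$\\
degree $d$, known & optimal & between $B_{d+1}/(d+1)^3$ and $B_{d+1}$\\
affine, uncertain & best equilibrium & $(7+2\sqrt7)/6\approx 2.0486$\\
degree $d\ge2$, uncertain & best equilibrium & between $B_{d+1}$ and $O(B_{d+1}\log d)$\\
\hline
\end{tabular}
\caption{Results. The first three rows also hold when the types are origin--destination pairs in a directed network and all paths are allowed.}
\label{tab}
\end{table}

The constant $\gamma(\mathcal L)$ is known in another role. Paccagnan and Gairing \cite{pg} proved that it is the threshold for approximating the optimum of a congestion game in polynomial time. Our upper bound on optimal costs adapts the rounding argument used there and in \cite{ms}. The main contribution is that quantum mechanics attains this bound. Doing so requires many players to avoid one another simultaneously, while no player can be maximally entangled with each of several others. We use the totally antisymmetric state, or {\it supersinglet}, which Cabello \cite{cabello} used to distribute a random permutation. We combine it with the questions and measurement bases of the two-player Khot--Vishnoi game \cite{kv,krt,brsw}. Quantum players then obtain almost a permutation, while classical players do essentially no better than balls thrown independently into bins.

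Sec.~\ref{sec:routing} introduces routing games and proves the upper bound. Sec.~\ref{sec:sg} defines supersinglet games and analyses their quantum and classical strategies. Sec.~\ref{sec:versions} gives two versions of these games, one on a network and one with an outside option. The separations are derived in Sec.~\ref{sec:sep}.

\section{Routing games}\label{sec:routing}

A {\it routing game} $G$ (a Bayesian atomic congestion game) has $n$ players and a finite set of links. It is played as follows.
\begin{itemize}
\item Nature draws a state $\omega$ from a known distribution on a finite set. The state fixes a type $t_i$ for each player and a non-decreasing latency $\ell_{e,\omega}:\{1,2,\dots\}\to[0,\infty)$ for each link $e$.
\item Player $i$ learns $t_i$ and picks a {\it route} $s_i$, which is a set of links, from a non-empty list determined by $t_i$.
\item The {\it load} $N_e$ is the number of chosen routes containing $e$. Player $i$ pays $\sum_{e\in s_i}\ell_{e,\omega}(N_e)$.
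\end{itemize}
The {\it social cost} is the expected total payment $\E\sum_e N_e\,\ell_{e,\omega}(N_e)$. The latencies are {\it known} if they do not depend on $\omega$. We call $G$ a {\it network game} if the links are the edges of a directed acyclic graph, each type is an origin--destination pair, and its routes are all the paths between them.

Advice is independent of $\omega$. Classical advice gives the players correlated private signals, which include any private coins, and each route is a function of the player's type and signal. Quantum advice is a finite-dimensional $n$-partite state, and each route is the outcome of a local POVM that depends on the type. In an {\it equilibrium}, no player can lower their expected payment by changing their function or their POVMs.

We write $\CSC(G)$ and $\QSC(G)$ for the infimum of the social cost over classical and quantum equilibria. Ignoring incentives, we write $\COPT(G)$, $\QOPT(G)$ and $\BOPT(G)$ for the infimum over all classical, quantum and belief-invariant strategies. The only property of belief invariance that we use is that the distribution of $s_i$ given $\omega$ depends on $t_i$ alone. Clearly
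\begin{equation}\label{eq:chain}
\BOPT\le\QOPT\le\QSC,\qquad \COPT\le\CSC .
\end{equation}

Let $P_\lambda$ denote a Poisson variable of mean $\lambda$. For a latency $\ell$ we always put $c(j)=j\,\ell(j)$ and $c(0)=0$. We call $\ell$ {\it admissible} if it is positive and non-decreasing, $c$ is convex, and $\E\,c(P_\lambda)<\infty$ for all $\lambda$. The last condition holds whenever $\ell$ grows at most exponentially. For a non-empty class $\mathcal L$ of admissible latencies, let $\mathcal G(\mathcal L)$ be the set of games in which every $\ell_{e,\omega}$ is a finite non-negative combination of members of $\mathcal L$, and let
\[
\gamma(\mathcal L)=\sup_{\ell\in\mathcal L}\ \sup_{m\in\{1,2,\dots\}}\frac{\E\,c(P_m)}{c(m)} .
\]
For $d\ge1$ put $\mathcal G_d=\mathcal G(\{1,j,\dots,j^d\})$. We have $\E P_\lambda^{d+1}=\sum_j S(d+1,j)\lambda^j$, where the $S(d+1,j)$ are Stirling numbers of the second kind and sum to $B_{d+1}$. Hence $\gamma=B_{d+1}$ for this class, attained at $m=1$.

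\subsection{How much can belief-invariant advice help?}

The following comparison is standard.

\begin{lemma}\label{lem:cx}
Let $\varphi\ge0$ be convex on the non-negative integers, and suppose that $g(\lambda)=\E\varphi(P_\lambda)$ is finite for all $\lambda$. Then $g$ is convex. If $N$ is a sum of independent Bernoulli variables and $N'\ge0$ is any variable with the same mean, then
\[
\E\varphi(N)\le g(\E N)\le \E g(N').
\]
\end{lemma}
\begin{proof}
We have $g''(\lambda)=\E[\varphi(P_\lambda+2)-2\varphi(P_\lambda+1)+\varphi(P_\lambda)]\ge0$, so the second inequality is Jensen's. For integers $z,j\ge0$ we have $\varphi(z+j)\ge\varphi(z)+j(\varphi(z+1)-\varphi(z))$, with equality for $j\in\{0,1\}$. Replacing a Bernoulli summand by an independent Poisson variable of the same mean therefore cannot lower the expectation. Doing this for every summand gives the first inequality.
\end{proof}

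Given a belief-invariant strategy, its {\it independent version} is the strategy in which each player privately samples a route from their own marginal distribution. It is classical, because that marginal depends only on the player's type.

\begin{theorem}\label{thm:upper}
If $\gamma(\mathcal L)$ is finite, then $\COPT(G)\le\gamma(\mathcal L)\,\BOPT(G)$ for every $G\in\mathcal G(\mathcal L)$.
\end{theorem}
\begin{proof}
Fix a state and a link. Let $N'$ be the load under a belief-invariant strategy and $N$ the load under its independent version. They have the same mean. For $\ell\in\mathcal L$, Lemma~\ref{lem:cx} with $\varphi=c$ gives $\E c(N)\le\E g(N')\le\gamma(\mathcal L)\,\E c(N')$, since $N'$ takes integer values. Take non-negative combinations, sum over links and average over states.
\end{proof}

For polynomial latencies, a link of mean load $\lambda\ge1$ loses only a factor $\E P_\lambda^{d+1}/\lambda^{d+1}=1+O_d(1/\lambda)$ in this argument. A large advantage must therefore come from lightly loaded links.

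\section{Defining supersinglet games}\label{sec:sg}

Let $k\ge2$ be a power of two. We multiply strings in $\{\pm1\}^k$ coordinatewise. Let $H\subset\{\pm1\}^k$ be the group formed by the $k$ rows of the Sylvester--Hadamard matrix. We call its elements {\it servers}. For $y\in\{\pm1\}^k$ let $\ket y=y/\sqrt k\in\mathbb C^k$. The vectors of any coset $yH$ form an orthonormal basis.

Fix an integer $m\ge1$, a number $\rho\in(0,1)$ and a non-decreasing latency $\ell$. Throughout, $\beta=1-\rho^2$. The {\it supersinglet game} $SG$ has $n=mk$ players.
\begin{itemize}
\item Nature draws a uniform $x\in\{\pm1\}^k$ and sets $y_i=xz_i$, where all coordinates of all the $z_i$ are independent signs of mean $\rho$. We call $y_i$ a {\it noisy copy} of $x$. Conditionally on $y_i$, the string $x$ is a noisy copy of $y_i$.
\item The type of player $i$ is the coset $t_i=y_iH$.
\item Player $i$ chooses an element $s_i\in t_i$ and is sent to the server $h$ for which $s_i=y_ih$.
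\item If $N_h$ players are sent to $h$, each of them pays $\ell(N_h)$.
\end{itemize}
This is a routing game with state $\omega=(x,y_1,\dots,y_n)$. Take a link $(\omega,h)$ for every state and server, with latency $\ell$ in state $\omega$ and zero in all other states. The choice $s$ of player $i$ with type $t$ is the route $\{(\omega,s\,y_i(\omega)):t_i(\omega)=t\}$.

In the {\it supersinglet strategy} the players form $m$ groups of size $k$. Each group shares the state
\[
\ket\psi=\frac1{\sqrt{k!}}\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(k)},
\]
where $(e_j)$ is the standard basis of $\mathbb C^k$. Player $i$ measures in the basis $\{\ket s:s\in t_i\}$ and chooses the outcome. Since $U^{\otimes k}\ket\psi=\det(U)\ket\psi$ for every unitary $U$, the state has the same form in every orthonormal basis, up to a phase.

\begin{theorem}\label{thm:law}
Under the supersinglet strategy, the servers have the following distribution for every $x$. Each group is assigned to $H$ by an independent uniform bijection. Then each player, independently with probability $\beta$, is moved to a uniformly random server. If $\ell$ is admissible, it follows that
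\begin{equation}\label{eq:qcost}
\E c(N_h)\le\E c(m+P_{m\beta}),
\end{equation}
and the right side, which does not depend on $k$, tends to $c(m)$ as $\beta\to0$.
\end{theorem}
\begin{proof}
The projector that sends player $i$ to $h$ is $\proj{y_ih}$. Averaging over the noise keeps the diagonal entries of $\proj{xh}$ and multiplies the others by $\rho^2$, so
\begin{equation}\label{eq:depol}
\E\big[\proj{y_ih}\;\big|\;x\big]=(1-\beta)\proj{xh}+\beta I/k .
\end{equation}
Given $x$, the $y_i$ are independent. The outcomes are therefore distributed as if all players measured in the common basis $\{\ket{xh}\}$ and each outcome were then randomised with probability $\beta$. Measuring $\ket\psi$ in a common basis gives a uniform bijection.

The load $N_h$ is at most $m$ plus the number of players moved to $h$. This number is binomial with mean $m\beta$, so Lemma~\ref{lem:cx} gives \eqref{eq:qcost}. Finally, $e^{\lambda}\,\E c(m+P_\lambda)$ is the $m$-th derivative of the entire function $\sum_jc(j)\lambda^j/j!$, so it is continuous at $\lambda=0$.
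\end{proof}

For admissible $\ell$, even a planner who knows the state incurs cost at least $k\,c(m)$, by convexity. For small $\beta$ the quantum players come arbitrarily close to this planner.

\subsection{Can a player gain by measuring differently?}

\begin{theorem}\label{thm:eq}
For every non-decreasing $\ell$, the supersinglet strategy is a quantum equilibrium of $SG$. It remains a best response for a player $i$ who is also told $y_i$.
\end{theorem}
\begin{proof}
Condition on $x$ and $y_i$. By \eqref{eq:depol} we may suppose that the other players measure in the basis $\{\ket{xg}\}_{g\in H}$ and then randomise. This leaves player $i$ in the state $\ket{xg}$, where $g$ is the outcome missing from the rest of their group, and $g$ is uniform.

Given $g$, let $a_1$ be the expected latency that $i$ would meet at the server $g$, and $a_0$ the expected latency at any other server. These numbers do not depend on $x$, $y_i$ or $g$. Before randomisation, $m-1$ of the other players are at $g$ and $m$ of them are at each other server. A player ends at a given server with probability $1-\beta+\beta/k$ if they start there, and $\beta/k$ otherwise. Since $\ell$ is non-decreasing, $a_1\le a_0$.

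A POVM $(M_h)_{h\in H}$, indexed by the servers it leads to, thus has expected cost
\[
\frac1k\sum_h\tr\Big[M_h\big(a_0I-(a_0-a_1)\proj{xh}\big)\Big].
\]
The POVM may depend on $y_i$ but not on $x$. We average over $x$ given $y_i$, using \eqref{eq:depol} with the two strings exchanged. The cost becomes $\sum_h\tr[M_hX_h]$, where
\[
X_h=aI-b\proj{y_ih},\qquad b=(1-\beta)(a_0-a_1)/k\ge0,
\]
and $a$ is a constant. The prescribed measurement has cost $C=k(a-b)$. Moreover,
\begin{equation}\label{eq:dual}
X_h\ge (C/k)\,I\qquad\text{for all }h,
\end{equation}
so every POVM has cost at least $(C/k)\sum_h\tr M_h=C$.
\end{proof}

\subsection{What can classical players do?}

Fixing the signals of classical advice makes all strategies deterministic. It is therefore enough to bound the cost of deterministic strategies.

Call a random variable $N$ {\it $(m,\delta)$-spread} if, conditionally on some auxiliary variable, it is a sum of independent Bernoulli variables whose parameters $f_i$ satisfy
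\[
\E\sum_if_i=m,\qquad \E\sum_if_i^2\le\delta .
\]
For small $\delta$, such a load is nearly as costly as a Poisson load, or more so.

\begin{lemma}\label{lem:spread}
\begin{enumerate}[(a)]
\item For every admissible $\ell$, every $m$ and every $\epsilon>0$ there is $\delta>0$ such that all $(m,\delta)$-spread $N$ satisfy $\E c(N)\ge\E c(P_m)-\epsilon$.
\item All $(1,\delta)$-spread $N$ satisfy $\E N^{d+1}\ge B_{d+1}\big(1-(d+1)^3\delta/8\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda=\sum_if_i$ and $\sigma=\sum_if_i^2$.

(a) Let $c_K$ agree with $c$ up to $K$ and continue linearly with slope $\Lambda=c(K)-c(K-1)$. It is convex and $\Lambda$-Lipschitz, and it increases to $c$ as $K\to\infty$. Choose $K$ so that $\E c_K(P_m)\ge\E c(P_m)-\epsilon/2$.

As in Le Cam's Poisson approximation \cite{lecam}, couple a Bernoulli variable $\xi$ of mean $f$ with $P_f$ so that $\xi=1$ whenever $P_f\ge1$. Their means agree, so $\E|\xi-P_f|=2(f-1+e^{-f})\le f^2$. We do this independently for all summands and use the convexity in Lemma~\ref{lem:cx} to get
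\[
\E c(N)\ge\E c_K(N)\ge\E c_K(P_\lambda)-\Lambda\delta\ge\E c_K(P_m)-\Lambda\delta .
\]
Take $\delta=\epsilon/(2\Lambda)$.

(b) Let $j\ge2$. The conditional mean of $N(N-1)\cdots(N-j+1)$ is the sum $T_j$ of $f_{i_1}\cdots f_{i_j}$ over tuples of distinct indices. We have $T_j\ge0$, and a union bound gives $T_j\ge\lambda^j-\binom j2\lambda^{j-2}\sigma$. Let $a=1+j(\lambda-1)$. Then $a\le\lambda^j$, and $4(j-1)a\le j^2\lambda^2$ because $(j\lambda-2(j-1))^2\ge0$. If $a>0$, it follows that
\[
T_j\ge\frac a{\lambda^j}\,T_j\ge a-\binom j2\frac{a}{\lambda^2}\,\sigma\ge a-\frac{j^3}8\,\sigma .
\]
If $a\le0$ the final bound is trivial. Hence $\E T_j\ge1-j^3\delta/8$. Also $\E T_1=1$, where $T_1=\lambda$. The claim follows from $\E N^{d+1}=\sum_jS(d+1,j)\,\E T_j$.
\end{proof}

We now use the Bonami--Beckner inequality \cite[Ch.~9]{odonnell}, as in the analysis of the Khot--Vishnoi game. It implies that if $A\subset\{\pm1\}^k$ has density $\mu$ and $f(x)$ is the probability that a noisy copy of $x$ lies in $A$, then
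\begin{equation}\label{eq:bonami}
\E f(x)^2\le\mu^{2/(1+\rho^2)} .
\end{equation}

\begin{theorem}\label{thm:classical}
Under any deterministic strategies in $SG$, every load $N_h$ is $(m,\delta)$-spread with $\delta=m\,k^{-\beta/(2-\beta)}$.
\end{theorem}
\begin{proof}
Let $A_i$ be the set of strings that player $i$ chooses. It contains one string from each coset, so it has density $1/k$. Player $i$ is sent to $h$ exactly when $y_ih\in A_i$. Given $x$, these events are independent. Their probabilities $f_i$ satisfy $\E f_i=1/k$ and, by \eqref{eq:bonami}, $\E f_i^2\le k^{-2/(2-\beta)}$. Sum over the $mk$ players.
\end{proof}

\section{Two versions of the supersinglet game}\label{sec:versions}

\subsection{A version on a network}

In $SG$ the players do not know which server each choice leads to. We now reproduce this ignorance in a network that they know completely. Each player has $k$ paths, and corresponding paths of different players meet in a layer that nobody knows. To exclude other paths we use straight lines whose directions are in convex position, a device familiar from lower bounds on shortcuts in directed graphs \cite{hesse}.

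Fix $M\ge2$, a prime $q\ge2M$ and a dimension $D$. For each layer $j\in\{1,\dots,M\}$ and each $v\in\Z_q^D$ there is a directed {\it main link} $(j,v)$, with its own two endpoints. For $j<M$ and $u\in\{0,1\}^D$, a connector joins the head of $(j,v)$ to the tail of $(j+1,v+u)$. All connectors have zero latency.

The {\it line} $(v,u)$ is the path through the main links $(j,v+ju)$, $1\le j\le M$. It is the only path from its first link to its last. Indeed, $M-1$ bits can have sum $0$ or $M-1$ modulo $q$ only if they are all $0$ or all $1$, respectively.

The game $SG^{\rm net}$ is defined as follows.
\begin{itemize}
\item Nature draws $x,y_1,\dots,y_n$ as in $SG$. Independently and uniformly, it draws a layer $L$, points $Z_h\in\Z_q^D$ for $h\in H$, and directions $u_{i,h}\in\{0,1\}^D$.
\item The line $\Gamma_{i,h}=(Z_h-Lu_{i,h},\,u_{i,h})$ passes through $(L,Z_h)$. Player $i$ learns the unordered set $t_i=\{(y_ih,\Gamma_{i,h}):h\in H\}$.
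\item Each possible set $t$ has its own origin and its own destination. Connectors lead from this origin to the first links of its $k$ lines, and from their last links to this destination. Learning $t_i$ is thus the same as learning an origin--destination pair.
\end{itemize}
A draw is {\it good} if it satisfies two conditions:
\begin{enumerate}[(i)]
\item the $nk$ lines share no main link, except that for each $h$ the lines $\Gamma_{1,h},\dots,\Gamma_{n,h}$ share $(L,Z_h)$;
\item for all $i$ and $h\ne h'$, no path leads from the first link of $\Gamma_{i,h}$ to the last link of $\Gamma_{i,h'}$.
\end{enumerate}
The prior of $SG^{\rm net}$ is the distribution above conditioned on the draw being good.

Lines with different $h$ are independent and uniform. Two of them share a main link with probability at most $Mq^{-D}$ and violate (ii) with probability at most $(M/q)^D$. Two lines with the same $h$ meet outside layer $L$ only if their directions agree, which has probability $2^{-D}$. So, with the other parameters fixed, a draw is good with probability tending to $1$ as $D\to\infty$.

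In a good draw, the routes of a player are exactly their $k$ lines. Let $N_h$ be the load on $(L,Z_h)$. We consider two choices of latencies.
\begin{itemize}
\item {\it Uncertain:} the main links of layer $L$ have latency $\ell$ and the others have latency zero. The total payment is $\sum_hc(N_h)$.
\item {\it Known:} all main links have latency $\ell$. The total payment is $n(M-1)\ell(1)+\sum_hc(N_h)$.
\end{itemize}

The lines give classical players new correlated information, and we must show that it is of little use. We need the General Hypercontractivity Theorem \cite[Ch.~10]{odonnell} in the following form. Let $f$ be a real function on a product of finitely many cyclic groups, each of order at most $q$, with the uniform measure. Let $|\chi|$ be the number of coordinates on which a character $\chi$ is non-trivial. If $1<p<2$ and $0\le\theta\le(p-1)q^{1-2/p}$, then
\begin{equation}\label{eq:hyper}
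\sum_\chi\theta^{|\chi|}\,|\hat f(\chi)|^2\le\|f\|_p^2 .
\end{equation}

\begin{theorem}\label{thm:net}
Fix $m,\rho,M,q$, an admissible $\ell$ and $\epsilon>0$.
\begin{enumerate}[(a)]
\item With either choice of latencies, the supersinglet strategy is a quantum equilibrium of $SG^{\rm net}$ and satisfies \eqref{eq:qcost}.
\item If $k$ is large enough, and $D$ is large enough given $k$, then for all deterministic strategies and all $h$ there is an $(m,(1+\epsilon)m/M)$-spread variable $N$ with $\E c(N_h)\ge\E c(N)-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each player measures as in $SG$ and takes the line attached to the outcome. The layer and the lines are independent of $(x,y_1,\dots,y_n)$, even after conditioning on a good draw. Once they are fixed, each payment is that of $SG$ plus a constant. Theorems~\ref{thm:law} and~\ref{thm:eq} apply.

(b) Extend the strategies so that they choose one of the $k$ pairs in every possible type. We work with the unconditioned distribution. Since $0\le c(N_h)\le c(n)$, conditioning lowers $\E c(N_h)$ by at most $c(n)\Pr[\text{not good}]$, which is less than $\epsilon$ for large $D$. It remains to show that the unconditioned load is spread, with a threshold on $k$ that does not depend on $D$.

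Fix a player and drop the index $i$. The variable $V=(y,(v_h,u_h)_{h\in H})$, consisting of their string and lines, is uniform and independent of $L$. An element $g\in H$ acts on it by
\[
gV=(yg,(v_{gh},u_{gh})_{h\in H}).
\]
This action is free, and the types correspond to its orbits. Fix a server $h_0$, and let $A$ be the set of values of $V$ for which the player takes the line with index $h_0$. The set $A$ meets each orbit exactly once, so it has density $\mu=1/k$.

Let $x^{(1)},\dots,x^{(M)}$ be noisy copies of $y$ with independent noise, and put
\[
W_j=\big(x^{(j)},(v_h+ju_h)_{h\in H}\big),\qquad F_j=\Pr[V\in A\mid W_j].
\]
In the game, conditionally on $L=j$ and on $(x,(Z_h)_h)=w$, the variables $V$ of the different players are independent. Each has the law of $V$ given $W_j=w$. So $N_{h_0}$ is conditionally a sum of independent Bernoulli variables. The parameter of our player has mean $\mu$ and mean square $\Sigma/M$, where $\Sigma=\sum_j\E F_j^2$.

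We next bound $\E F_jF_{j'}$ for $j\ne j'$. Both $W_j$ and $W_{j'}$ are uniform on the group $\{\pm1\}^k\times\Z_q^{kD}$. The second is obtained from the first by an independent shift with independent coordinates. The sign coordinates of this shift have mean $\rho^2$, and the others are uniform on $\{0,j'-j\}$. Its Fourier coefficient at $\chi$ therefore has modulus at most $\theta^{|\chi|}$, where $\theta=\max\{\rho^2,\cos(\pi/q)\}<1$. Choose $p\in(1,2)$, depending only on $\rho$ and $q$, with $\theta\le(p-1)q^{1-2/p}$. By Cauchy--Schwarz, \eqref{eq:hyper} and $0\le F_j\le1$,
\[
\E F_jF_{j'}\le\sum_\chi\theta^{|\chi|}|\hat F_j(\chi)||\hat F_{j'}(\chi)|\le\|F_j\|_p\|F_{j'}\|_p\le\mu^{2/p}.
\]

Since $\Sigma=\E\big[1_A(V)\sum_jF_j\big]$, a second use of Cauchy--Schwarz gives
\[
\Sigma^2\le\mu\,\E\Big(\sum_jF_j\Big)^2\le\mu\big(\Sigma+M^2\mu^{2/p}\big).
\]
Hence $\Sigma\le\mu+M^2\mu^{2/p}$: this is trivial if $\Sigma\le\mu$, and otherwise we divide by $\Sigma$. Summing over the $mk$ players, $N_{h_0}$ is $(m,\delta)$-spread with
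\[
\delta=\frac mM\big(1+M^2k^{1-2/p}\big).
\]
This is at most $(1+\epsilon)m/M$ for large $k$.
\end{proof}

\subsection{A version with an outside option}

The second version adds a conflict of interest. Classical players collide so often that they prefer another route, although that route is worse for society. Put
\[
r=3+\sqrt7,\qquad \alpha_1=\frac{r-1}2,\qquad\alpha_2=(r-1)\Big(r-\frac12\Big),
\]
and fix $\eta\in(0,1)$. The game $SG^{\rm out}$ has $k$ players, with the types of $SG$ for $m=1$. Each player either {\it enters}, choosing an element of their coset and hence a server, or {\it opts out}.

Nature makes two further hidden and independent draws. One is a uniform bijection $\pi$ from the players to $H$. The other marks each player independently ``in'' with probability $1/(r+1)$ and ``out'' otherwise. At load $j$, the links have the following latencies.
\begin{itemize}
\item For each $h$, a link of latency $\alpha_1j$ is used by the entrants sent to $h$.
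\item For each $h$, a link of latency $\alpha_2j$ is used by the entrants sent to $h$, and by player $\pi^{-1}(h)$ if that player opts out.
\item One link of latency $(r+1)^2j/k$ is used by the players whose decision agrees with their mark.
\item One link of constant latency $\eta$ is used by all entrants.
\end{itemize}
Taking a copy of these links for each state, as for $SG$, makes this a game in $\mathcal G_1$.

\begin{theorem}\label{thm:out}
For every $\epsilon>0$ there are $\eta,\rho,k$ such that
\[
\QSC(SG^{\rm out})\le k(\alpha_1+\alpha_2+1+\epsilon),\qquad
\CSC(SG^{\rm out})\ge k(\alpha_2+r^2-\epsilon).
\]
\end{theorem}
\begin{proof}
Fix the choices of the players. Let $\tau$ be the fraction of entrants, let $N_h$ be the number of entrants sent to $h$, and put $T(\tau)=\tau+r(1-\tau)$. Averaged over $\pi$ and the marks, an entrant sent to $h$ pays
\begin{equation}\label{eq:in}
(\alpha_1+\alpha_2)N_h+\alpha_2(1-\tau)+T(\tau)+\eta+O(1/k).
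\end{equation}
A player who opts out, or an entrant who alone switches to opting out, pays
\begin{equation}\label{eq:out}
\alpha_2(1+\tau)+rT(\tau)+O(1/k).
\end{equation}
The implied constants are absolute.

{\it Quantum players.} Let everybody enter and use the supersinglet strategy. By \eqref{eq:qcost} and \eqref{eq:in}, each player pays
\[
C\le(\alpha_1+\alpha_2)\,\E(1+P_\beta)^2+1+\eta+O(1/k).
\]
Opting out costs a constant $C'=2\alpha_2+r+O(1/k)$, whatever the measurement outcomes are. Since $\alpha_1<\alpha_2$ and $r>1$, we can fix $\beta$ and $\eta$ so small that $C\le\min\{C',\alpha_1+\alpha_2+1+\epsilon\}$ for all large $k$.

While the others enter, an entrant faces the game $SG$ with an affine latency, so \eqref{eq:dual} holds. A POVM with an additional outcome ``out'' therefore costs at least
\[
\frac Ck\sum_h\tr M_h+\frac{C'}k\tr M_{\rm out}\ge C .
\]
The strategy is an equilibrium.

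{\it Classical players.} Keep $\beta$ and $\eta$ fixed and let $k\to\infty$. For deterministic strategies, the set of strings with which a player enters has density at most $1/k$. Let $f_{i,h}$ be the probability, given $x$, that player $i$ enters and is sent to $h$. Put $\lambda_h=\sum_if_{i,h}$, so that $\frac1k\sum_h\lambda_h=\E[\tau\mid x]$. The players act independently given $x$. Hence $\operatorname{Var}(\tau\mid x)\le1/k$ and
\[
\frac1k\sum_h\E[N_h^2\mid x]=\frac1k\sum_h\Big(\lambda_h+\lambda_h^2-\sum_if_{i,h}^2\Big)
\ge\E[\tau+\tau^2\mid x]-\frac1k-\frac1k\sum_{i,h}f_{i,h}^2 .
\]
By \eqref{eq:bonami}, it follows that
\begin{equation}\label{eq:pairs}
\frac1k\sum_h\E N_h^2\ge\E[\tau(1+\tau)]-o(1),
\end{equation}
uniformly over the strategies. Averaging extends \eqref{eq:pairs} to all classical advice.

In an equilibrium, no player gains by always opting out. We sum these $k$ inequalities, divide by $k$, and use \eqref{eq:in}--\eqref{eq:pairs}:
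\[
\E\Big[\tau\big(\eta+\alpha_1(1+\tau)+\alpha_2(1-\tau)-(r-1)T(\tau)\big)\Big]\le o(1).
\]
The affine function $\alpha_1(1+\tau)+\alpha_2(1-\tau)-(r-1)T(\tau)$ vanishes at $\tau=0$ and at $\tau=1$, so it is identically zero. Thus $\E\tau=o(1)$ in every classical equilibrium. By \eqref{eq:out}, the players who opt out already pay $k(\alpha_2+r^2-o(1))$ in total.
\end{proof}

\section{Quantum vs classical routing cost}\label{sec:sep}

\subsection{Optimal costs}

\begin{theorem}\label{thm:main}
Let $\mathcal L$ be a non-empty class of admissible latencies. The least $K$ such that
\[
\COPT(G)\le K\cdot\QOPT(G)\qquad\text{for all }G\in\mathcal G(\mathcal L)
\]
is $\gamma(\mathcal L)$, and there is no finite $K$ if $\gamma(\mathcal L)=\infty$. The answer is the same with $\BOPT$ or $\QSC$ in place of $\QOPT$, and also when $G$ ranges only over network games with uncertain latencies. For $\mathcal G_d$ it is $B_{d+1}$.
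\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} and \eqref{eq:chain} give all the upper bounds. Let $K<\gamma(\mathcal L)$. By \eqref{eq:chain} it is enough to find a network game with $\COPT>K\cdot\QSC$. Choose $\ell\in\mathcal L$, $m$ and $\epsilon\in(0,1)$ such that
\[
\E c(P_m)-2\epsilon>K\,(c(m)+\epsilon).
\]
We use $SG^{\rm net}$ with uncertain latencies. Take $\beta$ so small that the right side of \eqref{eq:qcost} is at most $c(m)+\epsilon$. Theorem~\ref{thm:net}(a) then gives $\QSC\le k(c(m)+\epsilon)$.

Take $\delta$ from Lemma~\ref{lem:spread}(a) and $M\ge\max\{2,2m/\delta\}$. For large $k$ and $D$, Theorem~\ref{thm:net}(b) gives $\COPT\ge k(\E c(P_m)-2\epsilon)$.
\end{proof}

If a network is not required, the same proof works with $SG$ and Theorem~\ref{thm:classical}. For $\ell(j)=2^j$ we have $\E c(P_m)/c(m)=2(e/2)^m$, so this single latency function already allows an unbounded advantage.

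\subsection{Known latencies}

\begin{theorem}\label{thm:known}
For every $d\ge1$ there is a network game $G$ with known latencies, each equal to $j^d$ or to zero, such that
\[
\frac{\CSC(G)}{\QSC(G)}\ge\frac{\COPT(G)}{\QSC(G)}\ge\frac{B_{d+1}}{(d+1)^3}.
\]
\end{theorem}
\begin{proof}
Use $SG^{\rm net}$ with known latencies, $\ell(j)=j^d$, $m=1$ and $M=\lceil(d+1)^3/4\rceil$. Then $2\le M\le(d+1)^3/2$. Fix $\epsilon>0$. For small $\beta$, Theorem~\ref{thm:net}(a) gives $\QSC\le k(M+\epsilon)$. For large $k$ and $D$, Theorem~\ref{thm:net}(b) and Lemma~\ref{lem:spread}(b) give
\[
\COPT\ge k\Big(M-1+B_{d+1}\Big(1-\frac{1+\epsilon}2\Big)-\epsilon\Big).
\]
As $\epsilon\to0$, the ratio of these bounds tends to $(M-1+B_{d+1}/2)/M$, which is strictly larger than $B_{d+1}/(d+1)^3$.
\end{proof}

\subsection{Best equilibria}

Finally we compare best equilibria, as is done for social welfare in \cite{source}. Theorem~\ref{thm:upper} does not bound this ratio, because the optimal classical strategy need not be an equilibrium.

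We use Rosenthal's potential $\Phi=\sum_e\sum_{j=1}^{N_e}\ell_{e,\omega}(j)$. A unilateral change of strategy changes $\E\Phi$ and the deviator's expected payment by the same amount. A deterministic profile $s^*$ that minimises $\E\Phi$ is therefore a classical equilibrium \cite{rosenthal,syrgkanis}. Combining its equilibrium inequalities with its minimality is the method used for affine games of complete information in \cite{ck,caragiannis}. Here we compare $s^*$ with the independent version of a belief-invariant strategy.

\begin{theorem}\label{thm:affine}
The least $K$ such that $\CSC(G)\le K\cdot\QSC(G)$ for all $G\in\mathcal G_1$ is
\[
R=\frac{7+2\sqrt7}6 .
\]
The same holds with $\BOPT$ in place of $\QSC$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:out}, since
\[
\frac{\alpha_2+r^2}{\alpha_1+\alpha_2+1}=2+\frac{r-3}{2(r^2-r+1)}=2+\frac{2\sqrt7-5}6=R .
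\]

For the upper bound, fix a belief-invariant strategy. For a given state and link, let $N'$ be its load, let $Y=\E N'$, and let $X$ be the load under $s^*$. Write the latency as $aj+b$. Below, $\langle\cdot\rangle$ denotes the sum over links averaged over states.

No player gains by leaving $s^*$ for their marginal strategy. Summing over the players gives
\begin{equation}\label{eq:nash}
\big\langle a(XY+Y-X^2)+b(Y-X)\big\rangle\ge0 .
\end{equation}
In the independent version, the load has mean $Y$ and second moment at most $Y^2+Y$. Its expected potential is at least that of $s^*$, so
\begin{equation}\label{eq:pot}
\big\langle \tfrac a2(Y^2+2Y-X^2-X)+b(Y-X)\big\rangle\ge0 .
\end{equation}
Put $\kappa=R-2$ and $\nu=\frac12+\kappa$. Then $3\kappa^2+5\kappa=\frac14$, which is equivalent to $\frac{\nu^2}{4\kappa}+\frac12=R$. We add $\nu$ times \eqref{eq:nash}, and \eqref{eq:pot}, to the cost $\langle aX^2+bX\rangle$ of $s^*$. This gives
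\[
\CSC\le\big\langle aF(X,Y)+b\big((1+\nu)Y-\nu X\big)\big\rangle,
\]
where
\[
F(X,Y)=-\kappa X^2+\big(\nu Y-\tfrac12\big)X+(1+\nu)Y+\tfrac12Y^2 .
\]
The coefficient of $b$ is at most $RY$. We claim that $F(X,j)\le Rj^2$ for all integers $X,j\ge0$. For $j=0$ this is clear. For $j=1$ we have $F(X,1)=R-\kappa X(X-1)\le R$. For $j\ge2$, maximising over real $X$ gives
\[
F(X,j)\le Rj^2-\Big(\frac\nu{4\kappa}-1-\nu\Big)j+\frac1{16\kappa}\le Rj^2,
\]
because the bracket exceeds $1.27$ and $1/(16\kappa)<1.29$.

Since $F$ is convex in its second argument, $F(X,Y)\le\E F(X,N')\le R\,\E N'^2$. Hence $\CSC\le R\cdot\BOPT\le R\cdot\QSC$.
\end{proof}

As $R>2=B_2$, entanglement can be worth strictly more to selfish players than it ever is to a cooperating team with affine latencies. For higher degrees this additional effect is at most logarithmic.

\begin{theorem}\label{thm:degree}
The least $K_d$ such that $\CSC(G)\le K_d\cdot\QSC(G)$ for all $G\in\mathcal G_d$ satisfies
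\[
B_{d+1}\le K_d\le(d+1)\sum_{j=1}^{d+1}\frac{S(d+1,j)}j=O\big(B_{d+1}\log(d+1)\big).
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}. For $0\le a\le d$ let $\varphi_a(N)=\sum_{j=1}^Nj^a$. This function is convex, and $N^{a+1}\le(d+1)\varphi_a(N)$. So the cost of $s^*$ is at most $d+1$ times its expected potential.

The derivative of $\E\varphi_a(P_\lambda)$ is $\E(P_\lambda+1)^a=\lambda^{-1}\E P_\lambda^{a+1}$. Hence, for integers $m\ge0$,
\[
\E\varphi_a(P_m)=\sum_{j\ge1}S(a+1,j)\frac{m^j}j\le U\,m^{a+1},\qquad\text{where } U=\sum_{j\ge1}\frac{S(d+1,j)}j .
\]
By Lemma~\ref{lem:cx}, the independent version of a belief-invariant strategy has expected potential at most $U$ times the cost of that strategy. Since $s^*$ minimises the expected potential, $\CSC\le(d+1)U\cdot\BOPT$.

For the last estimate let $N=d+1\ge3$ and $j=\lceil N/\ln N\rceil$. Then
\[
B_N\ge S(N,j)\ge j^{N-j}\ge\frac1N\Big(\frac N{e\ln N}\Big)^N .
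\]
Put $j_0=N/(4\ln N)$. The number of partitions of an $N$-element set into at most $j_0$ blocks is at most $j_0^N\le N(e/4)^NB_N$. Splitting the sum $U$ at $j_0$ gives $NU\le B_N\big(4\ln N+N^2(e/4)^N\big)$.
\end{proof}

\section{Conclusion}

For routing with correlated types and uncertain admissible latencies, we have determined the supremum of the improvement that quantum advice brings to the optimal cost. Quantum mechanics approaches the limit set by the non-signalling principle. It does so in equilibrium, and without any player disclosing their type. The same supersinglet strategy is an equilibrium for every non-decreasing latency, so the provider of the advice does not need to know the latency function.

These are extremal results. The games that approach the bounds have many players and very large type sets, and we make no claim about the gain in typical networks. It would be useful to know the best factor for a small number of players, and for independent origin--destination pairs with known latencies.

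Two gaps remain: the factor $(d+1)^3$ for known latencies, and the logarithmic factor for best equilibria when $d\ge2$. It is also open whether the graph states and Pauli measurements used in \cite{source} can approach the Bell number.

\end{document}
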